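\documentclass[a4paper,11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}
\SetKw{KwPP}{Public Parameters:}
\renewcommand{\Pr}{\mathsf{Pr}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\begin{document}

\title{Aggregation of Matrices and Tensors at the Price of Vectors\\ in the Shuffle Model of Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Shuffle Model of differential privacy, a large population needs order $d$ messages per user to sum $d$-dimensional vectors as accurately as a trusted curator.
Matrices and tensors are normally flattened into vectors, so the covariance matrix of data in $\R^a$ costs order $a^2$ messages, and the $k$th moment tensor costs order $a^k$.
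We show that the true cost, for large populations, is governed by the number of parameters of the data.
If the inputs are values of a polynomial map of degree $k$ in $s$ real parameters, then $k\lfloor s/2\rfloor+4$ messages of logarithmic length match the error of the central Gaussian mechanism up to a constant factor.
For an arbitrary smooth map, $O(s\log 2s)$ messages suffice.
At least $s/2$ are necessary on any $s$-dimensional domain.
In particular, covariance costs between $a/2$ and $a+4$ messages, and $a\times a$ matrices of rank $r$ cost $\Theta(ra)$.
The protocols transform the digits of the parameters so that each input becomes a short sum of vectors from a public dictionary.
We also prove a converse: every accurate protocol with short messages yields such a transform, whatever its analyzer.
\end{abstract}

\section{Introduction}\label{sec:intro}

Many tasks in federated analytics come down to adding up one object from each of $n$ users.
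The Shuffle Model of Differential Privacy (DP) lets them do so without a trusted curator.
Each user submits some messages to an anonymous channel, and the analyzer sees only the pooled result.
With enough messages the error can match that of a curator, so the basic question is how many messages are needed.

For unstructured vectors the answer is known.
When $n$ is large, order $d$ messages per user suffice in dimension $d$, and this is essentially optimal~\cite{asi}.
However, the longest vectors that users submit are often generated by a few parameters.
A user with a record $x\in\R^a$ contributes the matrix $xx^{\top}$ to a covariance estimate, and the tensor $x^{\otimes k}$ to a moment estimate.
The gradient of a linear layer on one example is a matrix of rank one.
The \emph{sum} of such objects has no low-rank structure, and all of its entries must be recovered.
Flattening each object and paying for every entry therefore looks unavoidable.

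Scott, Cormode and Maple~\cite{scm} proposed transforming vectors before they are shuffled, and analyzed a single-message protocol that keeps a few Fourier coefficients.
They presented this as a step towards matrices and tensors.
They also asked whether the conversion of convolution into multiplication in Fourier space could be put to use, and what multiple messages would allow.
We show that these three directions meet: with multiple messages, a transform of that kind makes matrices and tensors as cheap as vectors.

Our first contribution concerns inputs of the form $\Phi(\theta)$, where $\Phi$ is a polynomial map of degree $k$ and $\theta$ consists of $s$ real parameters.
For large $n$ we match the error of the central Gaussian mechanism, up to a constant factor, with $k\lfloor s/2\rfloor+4$ messages per user (Theorem~\ref{thm:interp}).
The ambient dimension does not appear in this count.
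Any private protocol with this accuracy on an $s$-dimensional domain needs $s/2$ messages (Theorem~\ref{thm:lower}).
Thus covariance costs between $a/2$ and $a+4$ messages, whereas flattening costs at least $a(a+1)/4$.
For tensors of any fixed order $k$, the cost falls from order $a^k$ to order $a$.

Our second contribution removes the algebraic assumption.
For every smooth map $\Phi$ of $s$ parameters, $O(s\log 2s)$ messages suffice (Theorem~\ref{thm:main}), and the ambient dimension may grow as a small power of $n$.
This determines the message complexity of every compact smooth manifold up to the logarithm of its dimension.

Our third contribution explains why transforms are the right tool.
If every input is a sum of $m$ vectors from a public dictionary of moderate size, possibly modulo a large number, then $m+3$ messages suffice (Theorem~\ref{thm:compile}).
Conversely, every accurate protocol with $m$ short messages gives such a dictionary, with the same $m$ (Theorem~\ref{thm:converse}).

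The obstacle to be overcome is that the shuffler unlinks a user's messages.
The parameter $\theta$ is too long to be hidden in one message.
If it is cut into pieces, by coordinate or by digit, the analyzer cannot form the products between different pieces that $\Phi$ requires.
But multiplying numbers amounts to convolving their digits.
We transform \emph{along the digits}, so that all products are taken within single pieces.
Each message carries a few bits about every parameter, and the analyzer evaluates $\Phi$ on each message separately.

The full saving needs a large population: $n\ge 2^{O(s\log s)}$ is enough for fixed degree and moderate privacy parameters.
When $n$ is only polynomial in $a$, we save a factor of order $(\log n/\log\log n)^{k-1}$ on rank-one tensors of order $k$.
Our converse shows that a polynomial saving for matrices in that range, with short messages, would give a strongly subquadratic data structure for vector--matrix--vector products.

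\section{Related Work}\label{sec:related}

The Shuffle Model grew out of the architecture of Bittau \emph{et al.}~\cite{bittau}, and was formalized by Cheu \emph{et al.}~\cite{cheu}.
Balle \emph{et al.}~\cite{blanket} showed that the optimal squared error for summing scalars with one message is about $n^{1/3}$.
The secure summation of Ishai \emph{et al.}~\cite{ikos} then led to protocols with central accuracy and a constant number of messages~\cite{ballemulti,gmpv}.
Ghazi \emph{et al.}~\cite{gkmps} reduced the expected number to $1+o(1)$ by adding multisets of messages that sum to zero.
Section~\ref{sec:sparse} extends their idea from integers to arbitrary dictionaries.
Its noise lemma is a multinomial version of the binomial mechanism~\cite{cpsgd}.

For vectors, Scott \emph{et al.}~\cite{scm} bound the single-message error relative to the coordinates that the users sample.
Asi \emph{et al.}~\cite{asi}, and recently Takagi and Liew~\cite{takagi}, study the single-message error relative to the true sum.
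Multi-message protocols with nearly central accuracy appear in~\cite{cjmp,asi}.
The closest work to ours is~\cite{asi}, which uses $\tilde O(\min\{d,n\eps^2\})$ messages on the unit ball and proves a nearly matching lower bound for unbiased protocols.
Our Theorem~\ref{thm:lower} adapts their reconstruction attack.

Savings were known for counting queries that are sparse after a change of basis, such as range queries~\cite{ggkpv}.
Private covariance estimation is well studied in the central model~\cite{gauss}.
We know of no earlier shuffle protocol for dense low-rank matrices or tensors that attains central accuracy with asymptotically fewer messages than flattening.

Our transforms borrow from computer algebra.
Multiplication by evaluation and interpolation is due to Toom~\cite{toom}, and restricting a polynomial to a curve is familiar from instance hiding~\cite{bf}.
Tabulating a polynomial modulo small primes is the idea behind the data structure of Kedlaya and Umans~\cite{ku}.
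Splitting an argument into blocks of doubling length is the bit-burst method~\cite{brent,chud}.
What we add is their use for anonymous aggregation, where the pieces cannot be reassembled.
Finally, our converse is in the spirit of theorems that turn streaming algorithms into linear sketches~\cite{lnw}, especially the Fourier argument of Hosseini \emph{et al.}~\cite{hly}.

\section{Preliminaries}\label{sec:prelim}

The \emph{domain} $K$ is a compact subset of the Euclidean unit ball of $\R^d$.
Matrices and tensors carry the Frobenius norm.
Throughout, $n\ge 10$, $0<\eps\le1$ and $0<\delta\le 1/n$, and we write $\ell=\log(1/\delta)$.
Logarithms are natural unless marked, and $C,C_1,C_2$ are sufficiently large absolute constants.

\subsection{Multi-Message Shuffle Model}

An $m$-message protocol is a pair $\mathcal P=(\mathcal R,\mathcal A)$.
Each user $i$ independently applies the \emph{local randomizer} $\mathcal R$ to an input $x_i\in K$, obtaining a multiset of at most $m$ messages.
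The \emph{analyzer} $\mathcal A$ receives the union $H$ of these multisets.
We identify multisets with their histograms, so that they can be added and subtracted.
The protocol is $(\eps,\delta)$-DP if
\[
\Pr[H\in F]\le e^{\eps}\,\Pr[H'\in F]+\delta
\]
for every event $F$, whenever $H$ and $H'$ come from datasets that differ in one input.

\subsection{Measuring Accuracy}

The mean squared error is
\[
\mathrm{MSE}(\mathcal P)=\sup_{x_1,\dots,x_n\in K}\E\Big\|\mathcal A(H)-\sum_i x_i\Big\|^2 .
\]
We say that $\mathcal P$ has \emph{central accuracy} if $\E\langle \mathcal A(H)-\sum_i x_i,u\rangle^2=O(\ell/\eps^2)$ for every dataset and every unit vector $u$, with an absolute implied constant.
This is the guarantee of the Gaussian mechanism run by a trusted curator.
It implies $\mathrm{MSE}(\mathcal P)=O(d\ell/\eps^2)$.

\subsection{Sparse Transforms}\label{sec:def}

An \emph{$(m,N,\Lambda,\alpha)$-transform} for a subset of $\R^d$ is a dictionary of at most $N$ vectors in $\R^d$, called \emph{atoms}, such that every point $x$ of the subset satisfies
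\[
\|x-(w_1+\dots+w_r)-\Lambda z\|\le\alpha
\]
for some atoms $w_1,\dots,w_r$ with $r\le m$, and some $z\in\Z^d$.
We call $\Lambda$ the \emph{modulus}.
The atoms may be linearly dependent and arbitrarily long.

Transforms with a common modulus can be combined by pooling their dictionaries.
For a union of sets, the values of $N$ add.
For a Minkowski sum, the values of $m$, $N$ and $\alpha$ all add.

\section{Sparse Sum in the Shuffle Model}\label{sec:sparse}

In this section we turn any sparse transform into a private protocol.

\begin{thm}\label{thm:compile}
Suppose that $K$ has an $(m,N,\Lambda,\alpha)$-transform with $m,N\ge1$, $\Lambda\ge5n$, $\alpha\le1/n$ and
\begin{equation}\label{eq:size}
n\ \ge\ C_1\,N m^2(d\log\Lambda)^5\,\ell/\eps^2 .
\end{equation}
Then $K$ has an $(\eps,\delta)$-DP protocol with central accuracy and $m+3$ messages per user.
Its alphabet has $O(Nd\log\Lambda)$ symbols, and at most $n$.
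\end{thm}

\subsection{Basic Noise}

Each user will draw one noise item from a public list.
The resulting counts hide small integer shifts.

\begin{lem}\label{lem:noise}
Let $Z=(Z_g)$ count the outcomes of $n$ independent draws, in which item $g$ has probability $\lambda_g/n>0$.
Let $c=(c_g)$ be an integer vector with
\[
\sum_g c_g=0\qquad\text{and}\qquad \sum_g \frac{c_g^2}{\lambda_g}\le\frac{\eps^2}{36\ell}.
\]
Then $\Pr[Z\in F]\le e^\eps\,\Pr[Z-c\in F]+\delta$ for every set $F$.
\end{lem}

\begin{proof}
See Appendix.
\end{proof}

\subsection{Private Summation over a Dictionary}

We first move to a finite group.
Put
\[
B=\lceil\log_2(\Lambda nm\sqrt d)\rceil,\qquad \gamma=\Lambda2^{-B},\qquad \Gamma=(\Z/2^B\Z)^d .
\]
By \eqref{eq:size} we have $m,d\le n$, so $B=O(\log\Lambda)$.
Replace each atom $w$ by the integer vector nearest to $w/\gamma$, viewed in $\Gamma$.
Since $m\gamma\sqrt d\le1/n$, we can fix for each $x\in K$ a multiset $h(x)$ of at most $m$ atoms and a vector $v(x)\in\Z^d$ such that
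\begin{equation}\label{eq:enc}
h(x)\text{ sums to }v(x)\text{ in }\Gamma,\qquad \|\gamma v(x)-x\|\le2/n .
\end{equation}

Messages will be nonzero elements of $\Gamma$, and zeros are deleted from every multiset below.
The elements $2^te_j$, for $0\le t<B$ and $1\le j\le d$, are called \emph{bits}.
Each element of $\Gamma$ is the sum of a unique set of bits.
A \emph{move} is a pair $(y,y')$ of one of two kinds:
\begin{itemize}
\item $(b_1+\dots+b_{i-1},\,b_i)$ with $i\ge2$, where $b_1,b_2,\dots$ are the bits of an atom in a fixed order;
\item $(b,b)$, where $b$ is a bit.
\end{itemize}
There are at most $(N+1)dB$ moves.

The noise list has two parts.
The \emph{null items} are the empty multiset and, for each move, the two multisets
\[
\{y,\ y',\ -y-y'\}\qquad\text{and}\qquad\{y+y',\ -y-y'\}.
\]
There are at most $5NdB$ null items, and each sums to zero.
They will hide which atoms were sent without affecting the total.

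The \emph{output items} will hide the total itself.
Let $t_0$ be the largest integer with $2^{t_0}\gamma\le d^{-1/2}$, and note that $0\le t_0<B$.
The output items are the singletons $\{2^te_j\}$ with $0\le t\le t_0$.
They have rates
\[
\lambda_{j,t}=\lambda\,(1+t_0-t)^2,\qquad\text{where }\lambda=3600\,d\ell/\eps^2 .
\]
These rates add up to at most $\lambda dB^3\le n/2$, by \eqref{eq:size}.
The null items share the rest of a total rate $n$ equally, so each has rate at least $n/(10NdB)$.

Algorithms~\ref{alg:rand} and~\ref{alg:an} give the protocol.
Each user sends at most $m+3$ messages.
At most $8NdB\le n$ elements of $\Gamma$ can ever be sent, so a message is an index into a public table of that size.

\begin{algorithm}[t]
\DontPrintSemicolon
\KwPP{the encoding $h$, the noise items $g$ and their rates $\lambda_g$}\\
\KwIn{$x\in K$}
\KwOut{a multiset of at most $m+3$ elements of $\Gamma$}
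Draw one noise item, choosing $g$ with probability $\lambda_g/n$\;
\KwRet{the elements of $h(x)$ and of $g$, as separate messages}
\caption{Local Randomizer $\mathcal R$}\label{alg:rand}
\end{algorithm}

\begin{algorithm}[t]
\DontPrintSemicolon
\KwPP{$B$, $\gamma$ and the rates $\lambda_{j,t}$}\\
\KwIn{the multiset $H$ of all messages}
\KwOut{an estimate of $\sum_i x_i$}
Add all the messages in $\Gamma$\;
Let $S$ be the representative of the result in $[-2^{B-1},2^{B-1})^d$\;
\KwRet{$\gamma\,\big(S-\sum_{j,t}\lambda_{j,t}2^te_j\big)$}
\caption{Analyzer $\mathcal A$}\label{alg:an}
\end{algorithm}

\subsection{Privacy Analysis of Algorithms~\ref{alg:rand} and~\ref{alg:an}}

\begin{lem}\label{lem:moves}
Let $P$ and $P'$ be multisets of atoms and bits with the same sum in $\Gamma$.
Then $P-P'$ is an integer combination of null items whose coefficients sum to zero and have total absolute value at most $4dB(|P|+|P'|)$.
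\end{lem}

\begin{proof}
The difference of the two null items of a move is $\{y,y'\}-\{y+y'\}$.
Adding or subtracting it splits $y+y'$ into $y$ and $y'$, or merges them.

Split every atom of $P$ into its bits.
This takes at most $dB|P|$ moves and leaves at most $dB|P|$ bits.
Then merge pairs of equal bits for as long as possible.
Each merge gives a bit or zero and shrinks the multiset, so there are at most $dB|P|$ merges.
We end with the unique set of bits that has the same sum as $P$.
The same procedure takes $P'$ to the same set.
\end{proof}

\begin{lem}\label{lem:priv}
The protocol is $(\eps,\delta)$-DP.
\end{lem}

\begin{proof}
Suppose that one input changes from $x$ to $x'$.
Write
\[
v(x)-v(x')=\sum_{j}\sum_{t\le t_0}c_{j,t}2^te_j,
\]
with $c_{j,t}\in\{0,1\}$ for $t<t_0$ and $c_{j,t_0}\in\Z$.
We have $\gamma\|v(x)-v(x')\|\le3$ and $2^{t_0}\gamma>1/(2\sqrt d)$.
Hence
\[
\sum_j c_{j,t_0}^2\le(6\sqrt d+\sqrt d)^2=49d,\qquad \sum_{j,t}|c_{j,t}|\le 8dB .
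\]
Let $P$ consist of $h(x)$ together with $|c_{j,t}|$ copies of $2^te_j$ for each negative $c_{j,t}$.
Form $P'$ in the same way from $h(x')$ and the positive $c_{j,t}$.
These multisets have the same sum, and $|P|+|P'|\le10mdB$.
Lemma~\ref{lem:moves} therefore gives integers $c_g$ with
\begin{equation}\label{eq:shift}
h(x)-h(x')=\sum_g c_g\,g,
\end{equation}
where the output items have the coefficients $c_{j,t}$.
Give the empty item the coefficient $-\sum_{j,t}c_{j,t}$, so that $\sum_gc_g=0$.
The null coefficients now have total absolute value at most $48m(dB)^2$.
By the choice of $\lambda$ and by \eqref{eq:size},
\[
\sum_g\frac{c_g^2}{\lambda_g}
\le\frac{49d}{\lambda}+\frac d\lambda\sum_{i\ge2}\frac1{i^2}+\frac{10NdB}{n}\big(48m(dB)^2\big)^2
\le\frac{\eps^2}{72\ell}+\frac{\eps^2}{72\ell}.
\]

Let $Z_g$ be the number of users who draw $g$.
On the first dataset the analyzer sees $\sum_ih(x_i)+\sum_gZ_g\,g$.
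By \eqref{eq:shift}, on the second it sees the same expression with $Z-c$ in place of $Z$.
Lemma~\ref{lem:noise} completes the proof.
\end{proof}

\subsection{Accuracy Bounds for Shuffled Sparse Sum}

\begin{proof}[Proof of Theorem~\ref{thm:compile}]
Only accuracy remains.
The null items contribute nothing, so the messages sum in $\Gamma$ to the integer vector
\[
S^*=\sum_iv(x_i)+\sum_{j,t}Z_{j,t}2^te_j .
\]
Each user draws one item, so $\gamma\|S^*\|_\infty\le2n+2<\Lambda/2$.
Thus $S=S^*$ always.
By \eqref{eq:enc}, the output has bias of norm at most $2$.
Its variance along a unit vector $u$ is at most
\[
\sum_{j,t}\lambda_{j,t}(2^t\gamma)^2u_j^2\le\frac\lambda d\sum_{i\ge0}(1+i)^24^{-i}\le\frac{3\lambda}d=O(\ell/\eps^2).\qedhere
\]
\end{proof}

\section{Transforming Matrices, Tensors and Manifolds}\label{sec:transform}

We now construct transforms for domains $K\subseteq\Phi([0,1]^s)$, where $\Phi$ is a public map into $\R^d$.
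For each $x\in K$ we fix a parameter $\theta$ with $\Phi(\theta)=x$.
Taking a fine net of $K$ as the dictionary would need $n^{\Omega(s)}$ atoms, whereas \eqref{eq:size} allows fewer than $n$.

\subsection{Interpolation Transform}

The Discrete Fourier Transform turns convolution into multiplication because it evaluates a polynomial at fixed points.
We evaluate the polynomial formed by the digits of $\theta$.
We use small integers as the points, so that the results lie in a small finite set.

\begin{thm}\label{thm:interp}
Fix a polynomial map $\Phi:\R^s\to\R^d$ of degree $k\ge1$ and a domain $K\subseteq\Phi([0,1]^s)$.
Suppose that $\ell/\eps^2=n^{o(1)}$.
For all sufficiently large $n$, there is an $(\eps,\delta)$-DP protocol for $K$ with central accuracy in which each user sends at most
\[
k\lfloor s/2\rfloor+4
\]
messages of $\lceil\log_2n\rceil$ bits.
\end{thm}

\begin{proof}
In this proof, implied constants may depend on $\Phi$.
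Put
\[
L=\lfloor s/2\rfloor+1,\qquad m=k(L-1)+1,\qquad b=\lceil(n\log n)^{1/(2L)}\rceil,\qquad G=b^L-1 .
\]
Each user rounds every coordinate of $G\theta$ to an adjacent integer, at random and without bias, obtaining $u\in\{0,\dots,G\}^s$.
By Taylor's theorem, $\Phi(u/G)-\Phi(\theta)$ has norm $O(1/G)$, and its mean has norm $O(1/G^2)$.
The sum of these errors over all users has second moment $O(n/G^2+n^2/G^4)=o(1)$.
So it suffices to sum the rounded points.

Write $u=\sum_{i<L}u_ib^i$ with digit vectors $u_i\in\{0,\dots,b-1\}^s$, and let $U(z)=\sum_{i<L}u_iz^i$.
The map $z\mapsto\Phi(U(z)/G)$ is a polynomial of degree at most $m-1$.
Lagrange interpolation at $z=b$ gives
\begin{equation}\label{eq:lagrange}
\Phi(u/G)=\sum_{j=0}^{m-1}\mu_j\,\Phi\big(U(j)/G\big),\qquad \mu_j=\prod_{0\le i<m,\ i\ne j}\frac{b-i}{j-i}.
\end{equation}
The weights $\mu_j$ do not depend on the user, and each $U(j)$ lies in $\{0,\dots,bm^L\}^s$.
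Take as atoms all possible values of the terms in \eqref{eq:lagrange}.
Since $s<2L$, their number is
\[
N=O(b^s)=n^{s/(2L)+o(1)}=n^{1-\Omega(1)} .
\]
Every rounded point is exactly a sum of $m$ atoms, so we may take $\alpha=0$ and $\Lambda=5n$.

For large $n$, condition \eqref{eq:size} holds and the rounded points have norm at most $2$.
Apply Theorem~\ref{thm:compile} to the halved points and double the output.
This uses $m+3$ messages.
Privacy survives the rounding: couple the roundings of the unchanged users, apply the guarantee to each outcome, and average.
\end{proof}

\subsection{Chinese Remainder Transform}

The factor $m^L$ in the range of $U(j)$ makes the population needed in Theorem~\ref{thm:interp} rather large.
Reduction modulo primes also commutes with multiplication, and it has no such overhead.

\begin{lem}\label{lem:crt}
Let $\mathcal F$ be a family of at most $n^{1/4}$ polynomial maps $\Z^\sigma\to\Z^d$ with integer coefficients.
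Let $T\ge1$ satisfy $n^{1/(4\sigma)}\ge C_2\log(nT)$.
Then the set of points within distance $\alpha$ of some $F(z)/T$, with $F\in\mathcal F$ and $z\in\Z^\sigma$, has an $(m,m\sqrt n,\Lambda,\alpha)$-transform.
Here $m$ and $\Lambda$ depend only on $n,\sigma,T$, and
\[
m=O\!\left(\sigma\,\frac{\log(nT)}{\log n}\right),\qquad 5n\le\Lambda\le5n^2 .
\]
\end{lem}

\begin{proof}
Let $R=n^{1/(4\sigma)}$.
By the prime number theorem, the primes in $(R/2,R]$ have product at least $e^{R/3}\ge5nT$.
Take distinct primes $q_1,\dots,q_m$ from this interval until their product $Q$ first reaches $5nT$.
Then $m\le1+\log(5nT)/\log(R/2)$, and $\Lambda=Q/T$ lies in $[5n,5nR]$.

Choose integers $\iota_j$ that are $1$ modulo $q_j$ and $0$ modulo the other chosen primes.
Since $F$ has integer coefficients,
\[
F(z)\equiv\sum_{j=1}^m\iota_j\,F(z\bmod q_j)\pmod Q .
\]
Divide by $T$, and take as atoms the vectors $\iota_jF(y)/T$ with $y\in\{0,\dots,q_j-1\}^\sigma$.
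There are at most $|\mathcal F|\,mR^\sigma\le m\sqrt n$ of them.
\end{proof}

\subsection{Polynomial and Smooth Domains}

For $\beta\ge1$, call $\Phi:[0,1]^s\to\R^d$ \emph{$\beta$-smooth} if it has continuous derivatives up to order $31s$ and
\[
\sum_{|\nu|=j}\frac{\|\partial^\nu\Phi(\theta)\|}{\nu!}\le\beta^j\qquad\text{for all }\theta\text{ and }1\le j\le31s .
\]
Every $C^\infty$ map on the cube is $\beta$-smooth for some $\beta$.

\begin{thm}\label{thm:main}
A domain $K\subseteq\Phi([0,1]^s)$ has an $(\eps,\delta)$-DP protocol with central accuracy and $m+3$ messages of $\lceil\log_2n\rceil$ bits in each of the following cases.
\begin{enumerate}
\item[(a)] $m=O(ks)$, if $\Phi$ is a polynomial map of degree $k\ge1$ that is $n$-Lipschitz on the cube with respect to the maximum norm, and
\[
n\ge(d\ell/\eps)^C(k\log n)^{Cs}.
\]
\item[(b)] $m=O(s\log2s)$, if $\Phi$ is $\beta$-smooth and
\[
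n\ge(d\ell/\eps)^C\beta^{Cs}(\log n)^{Cs\log2s}.
\]
\end{enumerate}
In both cases $\Phi([0,1]^s)$ has an $(m,m\sqrt n,\Lambda,n^{-2})$-transform, where $m$ and $\Lambda\in[5n,5n^2]$ depend only on $n$, $s$ and, in case (a), $k$.
\end{thm}

\begin{proof}
It suffices to construct the transforms, since the hypotheses on $n$ then imply \eqref{eq:size}.

\emph{Case (a).}
Round $\theta$ down to $z/n^4$ with $z\in\Z^s$, and round each coefficient vector of $\Phi$ to $n^{-4}\Z^d$.
There are at most $(k+1)^s$ monomials, so the total error is at most $n^{-3}+\sqrt d\,(k+1)^sn^{-4}\le n^{-2}$.
The result is $F(z)/T$, where $T=n^{4k+4}$ and $F$ has integer coefficients.
Apply Lemma~\ref{lem:crt} with $\sigma=s$.

\emph{Case (b).}
We use Taylor polynomials of degree $O(s)$.
Treating them as in case (a) would cost $O(s^2)$ messages, because the denominator $T$ would be too large.
We keep $T$ polynomial in $n$ by discarding products of insignificant digits.

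Put $G=\lfloor n^{1/(4s)}\rfloor$, $p=30s$ and $J=\lceil\log_2p\rceil$.
The hypothesis gives $G\ge16\beta^2$ and $G\ge n^{1/(5s)}$, so $G^{-p/2}\le n^{-3}$.
Expand $\theta=\sum_{i\ge1}\theta_iG^{-i}$ with $\theta_i\in\{0,\dots,G-1\}^s$.
Group the digits as
\[
c=\theta_1/G,\qquad u_t=\sum_{2^t<i\le2^{t+1}}\theta_iG^{-i}\quad(0\le t<J).
\]
The entries of $u_t$ lie in $[0,G^{-2^t}]$, and $z_t=G^{2^{t+1}}u_t$ is an integer vector.
We make four approximations, each with error at most $n^{-3}$.

First, replace $\theta$ by $c+\sum_tu_t$.
This changes $\Phi$ by at most $\beta G^{-p}$.

Second, replace $\Phi$ by its Taylor polynomial of degree $p$ at $c$.
Since $\|\sum_tu_t\|_\infty\le1/G$, the remainder is at most $(\beta/G)^{p+1}$.

Third, expand this polynomial into monomials in the $sJ$ entries of $u_0,\dots,u_{J-1}$.
Give each entry of $u_t$ the \emph{weight} $2^t$, and give a monomial the sum of the weights of its factors.
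A monomial of weight $\omega$ has value at most $G^{-\omega}$, which is at most $G^{-p/2}G^{-\omega/2}$ when $\omega>p$.
Discard all monomials of weight greater than $p$.
The error is at most
\[
G^{-p/2}\sum_{j=1}^p\beta^j\Big(\sum_tG^{-2^t/2}\Big)^j\le G^{-p/2}\sum_{j\ge1}\Big(\frac{2\beta}{\sqrt G}\Big)^j\le G^{-p/2}.
\]

Fourth, round each remaining coefficient vector to $n^{-4}\Z^d$.
The values of all monomials add up to at most $\prod_t(1-G^{-2^t})^{-s}\le2^s$.
So the error is at most $\sqrt d\,2^sn^{-4}$.

A monomial of weight $\omega$ in the $u_t$ equals $G^{-2\omega}$ times the same monomial in the $z_t$.
Hence $\Phi(\theta)$ is within $4n^{-3}\le n^{-2}$ of
\[
F_c(z_0,\dots,z_{J-1})/T,\qquad T=n^4G^{2p}\le n^{19},
\]
where $F_c$ has integer coefficients and depends only on $c$.
There are $G^s\le n^{1/4}$ values of $c$.
Apply Lemma~\ref{lem:crt} with $\sigma=sJ=O(s\log2s)$.
\end{proof}

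By adding transforms together, we also obtain savings for populations of polynomial size.

\begin{cor}\label{cor:poly}
Central accuracy is attainable under $(\eps,\delta)$-DP as follows.
\begin{enumerate}
\item[(a)] For tensors $x_1\otimes\dots\otimes x_k$, with each $x_j$ in the unit ball of $\R^a$, it takes
\[
O_k\big(a+a^k(\log\log n/\log n)^{k-1}\big)
\]
messages, provided that $n\ge(a\ell/\eps)^{C(k)}$ for a suitable constant $C(k)$.
\item[(b)] For signals of norm at most $1$ that are sums of $r$ sinusoids
\[
d^{-1/2}\big(\rho\cos2\pi(\omega t+\phi)\big)_{t=1}^d,\qquad(\rho,\omega,\phi)\in[0,1]^3,
\]
it takes $O(r)$ messages, provided that $n$ exceeds a fixed power of $rd\ell/\eps$.
\end{enumerate}
\end{cor}

\begin{proof}
For (a), cut each factor into blocks of length $b=\min\{a,\lfloor c_k\log n/\log\log n\rfloor\}$, with $c_k>0$ small.
The tensor is a sum of $\lceil a/b\rceil^k$ polynomial maps of degree $k$, each in $kb$ parameters.
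Theorem~\ref{thm:main}(a) represents each with $O_k(b)$ atoms.
For (b), a single sinusoid is a $6\pi d$-smooth map of three parameters, so Theorem~\ref{thm:main}(b) represents it with $O(1)$ atoms.
In both cases the moduli agree.
Add the transforms as in Section~\ref{sec:def}, and apply Theorem~\ref{thm:compile}.
\end{proof}

In part (b) the frequencies are arbitrary real numbers and may differ between users, so no fixed set of $O(r)$ Fourier coefficients would do.

\section{Limits of Aggregation in the Shuffle Model}\label{sec:limits}

\subsection{Lower Bound from Dimension}

The next bound holds for messages of any length and for any analyzer.

\begin{thm}\label{thm:lower}
Suppose that the orthogonal projection $\pi$ onto some $s$-dimensional subspace maps $K$ onto a set containing a ball of radius $\rho$ in that subspace.
Then every $(\eps,\delta)$-DP protocol for $K$ with $m$ messages satisfies
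\[
\mathrm{MSE}(\mathcal P)\ge\frac{\rho^2}{144}\,n\,(en)^{-2m/s}.
\]
\end{thm}

\begin{proof}
Draw independent inputs $X_i\in K$ from a law under which $\pi X_i$ is uniform on the ball.
Let $h_i$ be the multiset sent by user $i$.
Put $\varphi(h)=\E[\pi X_1\mid h_1=h]$ and $v=\E\|\pi X_1-\varphi(h_1)\|^2$.
Given $h_1,\dots,h_n$, the inputs remain independent.
So even without shuffling, the error is at least $nv$.

Let $\mathcal L(H)$ list the values $\varphi(h)$ over all sub-multisets $h$ of $H$ of size at most $m$.
It has at most $\sum_{r\le m}\binom{nm}{r}\le(en)^m$ entries, and it contains $\varphi(h_1)$.
By Markov's inequality, $\pi X_1$ is within $2\sqrt v$ of $\mathcal L(H)$ with probability at least $3/4$.

Let $H'$ be produced with an independent copy of $X_1$ in its place.
Apply DP conditionally on all the inputs, and average.
This shows that $\pi X_1$ is within $2\sqrt v$ of $\mathcal L(H')$ with probability at least $(3/4-\delta)/e\ge1/6$.
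But $H'$ is independent of $X_1$, so comparing volumes gives
\[
(en)^m(2\sqrt v/\rho)^s\ge1/6 .
\]
Rearranging, and using $6^{2/s}\le36$, proves the theorem.
\end{proof}

If $K$ contains a piece of an $s$-dimensional smooth manifold, the hypothesis holds for the projection onto a tangent space.
An error of $n^{o(1)}$ then forces $m\ge s/2$.

\begin{cor}\label{cor:table}
Fix one of the domains below, intersected with the unit ball, and let $\ell/\eps^2=n^{o(1)}$.
For all sufficiently large $n$, the least number of messages that gives central accuracy under $(\eps,\delta)$-DP satisfies the stated bounds.
Here $x,x_1,\dots,x_k$ range over the unit ball of $\R^a$, with $r\le a$ and $k\ge2$.
\begin{center}\normalfont
\begin{tabular}{lccc}
\toprule
Domain & Dimension of span & At least & At most\\
\midrule
$xx^\top$ & $a(a+1)/2$ & $a/2$ & $a+4$\\
$a\times a$ matrices of rank at most $r$ & $a^2$ & $r(2a-r)/2$ & $2ra+4$\\
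$x^{\otimes k}$ & $\binom{a+k-1}{k}$ & $a/2$ & $ka/2+4$\\
sums of $r$ tensors $x_1\otimes\dots\otimes x_k$ & $a^k$ & $ra/2$ & $k^2ra/2+4$\\
compact smooth $s$-manifold in the ball & any & $s/2$ & $O(s\log2s)$\\
\bottomrule
\end{tabular}
\end{center}
\end{cor}

\begin{proof}
The first four domains have polynomial parametrizations with $a$, $2ra$, $a$ and $kra$ bounded parameters, of degrees $2$, $2$, $k$ and $k$.
Theorem~\ref{thm:interp} gives their upper bounds.
For the last, apply Theorem~\ref{thm:main}(b) to finitely many charts and pool the dictionaries.

The first three domains contain manifolds of dimensions $a$, $r(2a-r)$ and $a$.
The fourth contains the unit ball of the $ra$-dimensional space of tensors $\sum_{j\le r}u_j\otimes e_j^{\otimes(k-1)}$.
Theorem~\ref{thm:lower} now gives all the lower bounds.
\end{proof}

A protocol based on flattening accepts the whole unit ball of the span.
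By Theorem~\ref{thm:lower}, its number of messages is at least half the dimension of the span.
The same is true for the convex hull of the matrices $xx^\top$.
So a domain can be quadratically cheaper than its convex hull.

\subsection{From Protocols to Transforms}

The converse to Theorem~\ref{thm:compile} needs no privacy assumption.
It is informative when the alphabet is polynomially smaller than the population.

\begin{thm}\label{thm:converse}
Suppose that $K$ has a protocol for $n$ users with $m\ge1$ messages, an alphabet of size $N$ and $\mathrm{MSE}\le V$, where $V>0$.
Then for every $\Lambda\ge7\sqrt V$ it has an $(m,N',\Lambda,\alpha)$-transform with
\[
\alpha=\Lambda\sqrt{\frac{dN\log(nm+1)}{n}},\qquad N'=(N+1)\big(1+d\log_2(1+4/\alpha)\big).
\]
\end{thm}

\begin{proof}
Let $K_0$ be a finite subset of $K$, and draw the inputs independently and uniformly from $K_0$.
Write $(X,h)$ for one user's input and histogram.
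Put $\chi(t)=\exp(2\pi\sqrt{-1}\,t)$, $q=nm+1$ and $\eta=N\log(q)/n$.

Fix a coordinate $j$.
Let $f(H)$ be the mean of $\chi(\mathcal A(H)_j/\Lambda)$ over the analyzer's coins.
Since $\cos2\pi t\ge1-2\pi^2t^2$,
\[
\Big|\E\Big[f(H)\,\chi\Big(-\sum_i(X_i)_j/\Lambda\Big)\Big]\Big|\ge1-\frac{2\pi^2V}{\Lambda^2}\ge\frac12 .
\]
Extend $f$ by zero to $\{0,\dots,q-1\}^N$, and take its discrete Fourier expansion
\[
f(H)=\sum_\xi\hat f(\xi)\,\chi(\langle\xi,H\rangle),\qquad \xi\in\{0,1/q,\dots,(q-1)/q\}^N.
\]
Since $|f|\le1$, Parseval's identity and Cauchy--Schwarz give $\sum_\xi|\hat f(\xi)|\le q^{N/2}$.
The users are independent and $H=\sum_ih_i$, so
\[
\frac12\le q^{N/2}\max_\xi\big|\E\,\chi(\langle\xi,h\rangle-X_j/\Lambda)\big|^n .
\]
For a maximizer $\xi^{(j)}$, the last expectation has absolute value at least $q^{-N/n}\ge1-\eta$.
Hence there is a phase $\phi_j$ with
\[
\E\Big[1-\cos2\pi\big(\langle\xi^{(j)},h\rangle+\phi_j-X_j/\Lambda\big)\Big]\le\eta .
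\]

Pad $h$ to exactly $m$ messages with a blank symbol, on which every $\xi^{(j)}$ is zero.
To each of the $N+1$ symbols $y$ assign the atom $w_y=\Lambda(\xi^{(j)}_y+\phi_j/m)_{j\le d}$.
Using $1-\cos2\pi t\ge8\operatorname{dist}(t,\Z)^2$ and summing over $j$, we get
\[
\E\operatorname{dist}\Big(X-\sum_{y\in h}w_y,\ \Lambda\Z^d\Big)^2\le\frac{d\Lambda^2\eta}{8}=\frac{\alpha^2}8 .
\]
By Markov's inequality, at least half the points of $K_0$ are within $\alpha/2$ of a sum of $m$ atoms, modulo $\Lambda$.

Start with an $\alpha/2$-net $K_0\subseteq K$ of size at most $(1+4/\alpha)^d$.
Remove the points just represented, and repeat with those that remain.
This ends within $1+d\log_2(1+4/\alpha)$ rounds.
The pooled dictionary represents every point of $K$ to within $\alpha$.
\end{proof}

Theorems~\ref{thm:compile} and~\ref{thm:converse} together identify the number of short messages with the sparsity of the best transform, up to three messages and polynomial changes in the other parameters.
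One consequence is that, in this sense, privacy and central accuracy cost nothing beyond an error of $n^{1-c}$.

\begin{cor}
Fix $0<c\le1/2$.
Let $n$ be large, and let $d$, $m$, $N$ and $\ell/\eps^2$ be at most $n^{c/50}$.
Suppose that $K$ has an $m$-message protocol for $n$ users, private or not, with an alphabet of size $N$ and $\mathrm{MSE}\le n^{1-c}$.
Then it has an $(\eps,\delta)$-DP protocol for $\lfloor n^{c/4}\rfloor$ users with central accuracy and $m+3$ messages.
\end{cor}

\begin{proof}
Take $\Lambda=7n^{(1-c)/2}$ in Theorem~\ref{thm:converse}.
Then $\alpha\le n^{-c/4}$ and $N'\le n^{c/25+o(1)}$.
The right side of \eqref{eq:size} is at most $n^{c/5+o(1)}$, so Theorem~\ref{thm:compile} applies with $\lfloor n^{c/4}\rfloor$ users.
\end{proof}

\subsection{The Role of Smoothness and Population Size}

We finish by examining the two hypotheses of Theorem~\ref{thm:main}.
Call a protocol \emph{economical} if its alphabet has size at most $n^{2/3}$, and if $d$, $m$ and its MSE are at most $n^{1/20}$.
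The protocols of Theorem~\ref{thm:main} are economical, because $C$ is large.

\begin{cor}\label{cor:need}
The following hold for large $n$.
\begin{enumerate}
\item[(a)] For each $d\le n^{1/20}$ there is a domain of at most $n$ points in $\R^d$ on which every economical protocol with $m\ge1$ has $m>(d-1)/\log_2n$.
\item[(b)] Suppose that the matrices $uv^\top/a$, for $u,v\in\{0,1\}^a$, have an economical protocol with $m\ge1$ messages.
Then every $M\in\{0,1\}^{a\times a}$ can be stored in $n$ cells of $O(\log n)$ bits, so that each integer $u^\top Mv$ is determined by $m$ cells chosen from $u$ and $v$ alone.
\end{enumerate}
\end{cor}

\begin{proof}
By Theorem~\ref{thm:converse}, an economical protocol gives an $(m,n^{3/4},\Lambda,n^{-1/10})$-transform with $\Lambda=7n^{1/40}$.

For (a), choose $n$ independent uniform vertices of $\{\pm d^{-1/2}\}^d$.
Round the atoms of any such transform to $(\Lambda/n)\Z^d$, and reduce them modulo $\Lambda$.
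The error stays below $d^{-1/2}$, so each sum of atoms represents at most one vertex.
There are $2^{o(n)}$ rounded dictionaries, and each represents at most $n^m$ vertices.
Take the largest $m$ with $n^m\le2^{d-1}$.
A given dictionary represents all the chosen vertices with probability at most $2^{-n}$, so with positive probability none does.

For (b), store $\langle M,w\rangle$ modulo $\Lambda$, to within $1/(8am)$, for each atom $w$.
Add the cells of the atoms that represent $uv^\top/a$.
Since $M$ has integer entries and $\|M\|\le a$, this gives $u^\top Mv/a$ modulo $\Lambda$, with error at most $an^{-1/10}+1/(8a)\le1/(4a)$.
The true value is a multiple of $1/a$ in $[0,a]$, and $\Lambda\ge7a$, so it is determined.
\end{proof}

Part (a) shows that a short description of each input is not enough, and that some structure such as smoothness is needed.
Part (b) concerns populations polynomial in $a$.
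There, an economical protocol with $a^{2-\Omega(1)}$ messages would give a polynomial-space data structure for $u^\top Mv$ with $a^{2-\Omega(1)}$ probes.
The constructions that we know for this problem save only logarithmic factors; see~\cite{williams,cklm}.

\section{Conclusion}\label{sec:conc}

For large populations, the number of messages needed for central accuracy on a smooth domain is its dimension, up to a logarithmic factor.
For low-rank matrices and tensors of fixed order, our bounds match up to a constant factor.
These objects therefore need not be linearized.
The conversion of convolution into multiplication, which Scott \emph{et al.}~\cite{scm} singled out, is what makes this possible once it is applied to digits.

Several questions remain open.
We do not know whether the factor $\log 2s$ is necessary, or which constant between $1/2$ and $1$ is right for covariance.
Our converse does not cover alphabets larger than the population, where a proof would have to use privacy.
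Finally, the populations that our bounds require are far from practical, and the cost of rank-one matrices for $n$ polynomial in $a$ is unresolved.

\appendix
\section*{Proof of Lemma~\ref{lem:noise}}

Write $\kappa^2=\sum_gc_g^2/\lambda_g$, and call $g$ \emph{active} if $c_g\ne0$.
An active item has $\lambda_g\ge\kappa^{-2}\ge36\ell$, so there are at most $n/36$ active items.
By a Chernoff bound, each has $|Z_g-\lambda_g|\le\sqrt{6\ell\lambda_g}$ except with probability $2\delta^2$.
Since $n\delta\le1$, these bounds all hold except with probability $\delta/18$.
Also $|c_g|\le\kappa\sqrt{\lambda_g}$.
On this event, the numbers $u_g=(Z_g+c_g-\lambda_g)/\lambda_g$ for active $g$ satisfy
\[
|u_g|\le3\sqrt{\ell/\lambda_g}\le1/2 .
\]
In particular $Z_g+c_g>0$ for every active $g$.

Let $p$ be the probability mass function of $Z$.
For an integer $c$ of either sign with $z+c>0$, we have $(z+c)!/z!\le(z+c)^c$.
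Using $\sum_gc_g=0$, and summing over active items,
\begin{align*}
\log\frac{p(Z)}{p(Z+c)}
&=\sum_g\log\frac{(Z_g+c_g)!}{Z_g!\,\lambda_g^{c_g}}
\le\sum_gc_g\log(1+u_g)\\
&\le\sum_gc_gu_g+\sum_g|c_g|u_g^2
\le\sum_g\frac{c_gZ_g}{\lambda_g}+\kappa^2+9\ell\kappa^2 .
\end{align*}
The second line uses $|\log(1+u)-u|\le u^2$ for $|u|\le1/2$, and $|c_g|\le c_g^2$.

The remaining sum consists of $n$ independent terms, one for each draw.
They have mean zero, absolute value at most $\kappa^2$ and total variance $\kappa^2$.
By Bernstein's inequality, the sum is at most $2\kappa\sqrt\ell+\frac43\kappa^2\ell$ except with probability $\delta^2$.
So, except with probability $\delta/18+\delta^2\le\delta$,
\[
\log\frac{p(Z)}{p(Z+c)}\le2\kappa\sqrt\ell+12\kappa^2\ell\le\frac\eps3+\frac{\eps^2}3\le\eps .
\]
Since $\Pr[Z-c=z]=p(z+c)$, the lemma follows. \qed

\end{document}
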